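\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\begin{document}
\title{A Short Proof of the Polyhedral Characterisation\\ of Super-stable Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a bipartite graph in which every vertex ranks its neighbours, possibly with ties. A matching is super-stable if every edge outside it has an endpoint that strictly prefers its current partner. Hu and Garg proved that the convex hull of the super-stable matchings is described by the nonnegativity constraints, the degree constraints and one stability constraint per edge. We give a short algebraic proof of this theorem. One explicit quadratic formula writes every feasible point as the midpoint of two feasible points, which are distinct unless the point is integral. The proof consists of a telescoping sum and a factorisation. It constructs no auxiliary matchings, and it uses neither linear programming duality nor any earlier result on stable matchings. It also covers partially ordered preferences. For lists with ties, the same formula and an even-cycle argument give the known descriptions of the strongly stable and the non-uniformly stable matching polytopes.
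\end{abstract}

\section{Introduction}
Let $G=(A\cup B,E)$ be a finite simple bipartite graph. We call the vertices in $A$ men and the vertices in $B$ women. Each vertex divides its neighbours into {\em ties} of equally good partners, ranks the ties linearly, and prefers any neighbour to being unmatched. An edge outside a matching $M$ {\em blocks} $M$ if neither of its endpoints would lose by switching to it. A matching that no edge blocks is {\em super-stable}.

This notion is due to Irving \cite{irving}, as is the notion of a {\em strongly stable} matching, for which an edge counts as blocking only if, in addition, at least one endpoint would gain. For strict preferences, both reduce to ordinary stability.

Hu and Garg \cite[Theorem 19]{hugarg} gave a linear description of the convex hull of all super-stable matchings, in answer to a problem of Gusfield and Irving \cite{gusfield}. That theorem is the subject of this paper; we do not revisit their algorithms for representing the lattice of super-stable matchings. Their proof examines the best and worst edges at each vertex in the support of a feasible point $x$. It shows that these edges are unique and form two perfect matchings of the support. It then moves $x$ by a small multiple of the difference of the two matchings and checks the tight constraints case by case.

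We replace this construction by a formula. For an edge $e$, let $\alpha_e$ be the $x$-weight of the edges that its man strictly prefers to $e$, and let $\beta_e$ be the corresponding weight for its woman. Then $x$ is the midpoint of the two vectors
\[
x^{\pm}_e=\bigl(1\pm(\beta_e-\alpha_e)\bigr)\,x_e .
\]
We show that passing from $x$ to $x^\pm$ preserves the weight at every vertex, and that it multiplies the slack in the stability constraint of $e$ by the same nonnegative factor as $x_e$. So both vectors are feasible. There is no step size to choose, and one calculation covers all edges, whether or not they are in the support and whether or not their constraints are tight.

The proof is in Section \ref{sec:main}. Section \ref{sec:partial} shows that it applies to partial orders, which Hu and Garg also allow. Section \ref{sec:strong} uses the same formula to reprove the theorems of Kunysz \cite{kunysz} and Kamiyama \cite{kamiyama} for lists with ties.

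\subsection{Related Works}
For strict preferences, the linear description is due to Vande Vate \cite{vandevate} and Rothblum \cite{rothblum}, and the argument with best and worst edges can be found in Schrijver's book \cite[Chapter 18]{schrijver}. Roth, Rothblum and Vande Vate \cite{rrv} used duality to show that the stability constraint of every edge in the support is tight; see also Abeledo and Rothblum \cite{abeledo}. The short proof of Teo and Sethuraman \cite{teo} starts from this fact. It arranges the edges at each vertex as subintervals of the unit interval, aligns the arrangements of men and women, reads off a matching at each threshold, and shows that these matchings are stable and average to $x$. K\"onemann, Pashkovich and Toth \cite{kpt} gave an inductive proof based on a count of tight constraints and on adjacency in the stable matching polytope.

For strongly stable matchings, Kunysz \cite{kunysz} proved a linear description using duality. Other proofs were given by Juarez, Neme and Oviedo \cite{juarez} and, using Hall's theorem, by Hu and Garg \cite{hugarg}. Kamiyama \cite{kamiyama} extended the method of Hu and Garg to non-uniform stability, which includes both strong stability and super-stability.

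Two ingredients of our proof have close precedents. The partial sums in Lemma \ref{lem:sums} are the interval endpoints of Teo and Sethuraman. The summation in that lemma weights the stability constraint of $e$ by $x_e$, as in the self-duality computation of \cite{rrv}, which Hu and Garg carried over to ties. Xiao \cite[Lemma 3.6]{xiao} recently used such a quadratic sum, without duality, to obtain tightness for fractional kernels of line multigraphs, before applying threshold rounding. Our contribution is the pair $x^\pm$ and the factorisation of its slacks, which we have not seen elsewhere. They lead from the summation directly to integrality, without extracting any matching from $x$.

\section{Preliminaries}
Put $V=A\cup B$, and let $\delta(v)$ be the set of edges at a vertex $v$. We view preferences as comparisons of edges and write $f\succ_v e$ if $v$ strictly prefers $f\in\delta(v)$ to $e\in\delta(v)$. For an edge $e=(a,b)$ with $a\in A$ and $b\in B$, let
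\[
A_e=\{f\in\delta(a): f\succ_a e\},\qquad B_e=\{f\in\delta(b): f\succ_b e\}.
\]
By definition, a matching is super-stable if and only if it meets $A_e\cup B_e\cup\{e\}$ for every $e\in E$.

For $x\in\mathbb{R}^E$ and $S\subseteq E$, the {\em weight} of $S$ is $x(S)=\sum_{e\in S}x_e$. The only fact about polyhedra that we need is that a bounded polyhedron is the convex hull of its extreme points. The empty polyhedron is allowed, since an instance need not have a super-stable matching.

\section{The Super-stable Matching Polytope}\label{sec:main}
We now state and prove the characterisation.

\begin{thm}[Hu and Garg \cite{hugarg}]\label{thm:main}
For every bipartite instance $G$ with incomplete lists and ties, the convex hull of the incidence vectors of the super-stable matchings is the set $P$ of all $x\in\mathbb{R}^E$ satisfying
\begin{subequations}
\begin{align}
& x(\delta(v))\le 1, && \forall v\in V, \label{eq:degree}\\
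& x(A_e)+x(B_e)+x_e\ge 1, && \forall e\in E, \label{eq:stable}\\
& x_e\ge 0, && \forall e\in E. \label{eq:nonneg}
\end{align}
\end{subequations}
\end{thm}

\begin{proof}
We have $P\subseteq[0,1]^E$, and the integral points of $P$ are exactly the incidence vectors of super-stable matchings. So it suffices to show that every extreme point of $P$ is integral. Given $x\in P$, define
\begin{equation}\label{eq:z}
\alpha_e=x(A_e),\qquad \beta_e=x(B_e),\qquad z_e=(\beta_e-\alpha_e)\,x_e ,
\end{equation}
and write $\varphi(t)=t(1-t)$.

\begin{lem}\label{lem:sums}
For every vertex $v$ and every edge $e$,
\[
z(\delta(v))=0,\qquad z(A_e)=\varphi(\alpha_e),\qquad z(B_e)=-\varphi(\beta_e).
\]
\end{lem}

\begin{proof}
List the edges at a man $a$ as $e_1,\dots,e_k$, with better edges first and tied edges in any order. Let $t_i=x_{e_1}+\dots+x_{e_i}$ and $t_0=0$. Then $\alpha_{e_i}\le t_{i-1}$, so \eqref{eq:stable} gives $\beta_{e_i}\ge 1-t_i$. Therefore
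\begin{equation}\label{eq:step}
z_{e_i}\ \ge\ (1-t_i-t_{i-1})(t_i-t_{i-1})\ =\ \varphi(t_i)-\varphi(t_{i-1}).
\end{equation}
Summing over $i$ gives $z(\delta(a))\ge\varphi(t_k)\ge0$, since $0\le t_k\le1$. Exchanging the roles of men and women changes the sign of $z$, so $z(\delta(b))\le 0$ for every woman $b$. But
\[
\sum_{a\in A}z(\delta(a))=z(E)=\sum_{b\in B}z(\delta(b)).
\]
Hence $z(\delta(v))=0$ for all $v$, and no inequality \eqref{eq:step} can be strict. For $e\in\delta(a)$, the set $A_e$ is an initial segment of the list, and summing the equalities \eqref{eq:step} over it gives $z(A_e)=\varphi(\alpha_e)$. By symmetry, $z(B_e)=-\varphi(\beta_e)$.
\end{proof}

We claim that both vectors $x^\pm=x\pm z$ lie in $P$. They satisfy \eqref{eq:degree} because $z(\delta(v))=0$. They satisfy \eqref{eq:nonneg} because $x^\pm_e=(1\pm(\beta_e-\alpha_e))x_e$ and $\alpha_e,\beta_e\in[0,1]$. They satisfy \eqref{eq:stable} because, by Lemma \ref{lem:sums},
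\begin{equation}\label{eq:factor}
\begin{split}
&x^\pm(A_e)+x^\pm(B_e)+x^\pm_e-1\\
&\qquad=(\alpha_e+\beta_e+x_e-1)\pm\bigl(\alpha_e(1-\alpha_e)-\beta_e(1-\beta_e)+(\beta_e-\alpha_e)x_e\bigr)\\
&\qquad=\bigl(1\pm(\beta_e-\alpha_e)\bigr)(\alpha_e+\beta_e+x_e-1)\ \ge\ 0 .
\end{split}
\end{equation}

If $x$ is an extreme point, it follows that $z=0$. Lemma \ref{lem:sums} then gives $\alpha_e,\beta_e\in\{0,1\}$ for every edge $e$. Whenever $x_e>0$, constraint \eqref{eq:degree} forces $\alpha_e=\beta_e=0$, and then \eqref{eq:stable} gives $x_e=1$. Thus $x$ is integral.
\end{proof}

\begin{remark*}
The following observation explains the choice of $z$, though the proof does not use it. Suppose that preferences are strict and that $x$ is the mean of a random stable matching. Draw two independent copies and give every man the better of his two outcomes. By Conway's lattice theorem (see \cite{gusfield}), the result is a stable matching. An initial segment of a man's list that had weight $t$ now has weight $1-(1-t)^2=t+\varphi(t)$, so the new mean is $x+z$. Giving every man the worse outcome yields $x-z$. Formula \eqref{eq:z} defines these two vectors before $x$ is known to be such a mean.
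\end{remark*}

\subsection{Partial Order Preference Lists}\label{sec:partial}
Now let each $\succ_v$ be an arbitrary strict partial order on $\delta(v)$. The sets $A_e$ and $B_e$ are defined as before, and a matching is again super-stable if it meets $A_e\cup B_e\cup\{e\}$ for every edge $e$.

\begin{thm}[Hu and Garg \cite{hugarg}]
The conclusion of Theorem \ref{thm:main} holds for bipartite instances with partially ordered preferences.
\end{thm}

\begin{proof}
Only the choice of the list in Lemma \ref{lem:sums} needs attention. Inequality \eqref{eq:step} holds for every linear extension of $\succ_a$, listed from the top. The vector $z$ does not depend on the extension, so the same argument gives $z(\delta(v))=0$ for all $v$, and equality in \eqref{eq:step} for every extension. By transitivity, an edge that $a$ prefers to a member of $A_e$ is itself in $A_e$. So for each $e\in\delta(a)$ some extension has $A_e$ as an initial segment, and we use that extension to compute $z(A_e)$. The same applies to $B_e$, and the rest of the proof is unchanged.
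\end{proof}

\subsection{The Strongly Stable Matching Polytope}\label{sec:strong}
We return to lists with ties and work in Kamiyama's setting \cite{kamiyama}. Fix a partition $E=E_1\cup E_2$, where either part may be empty. A matching is {\em non-uniformly stable} if no edge of $E_1$ blocks it in the sense of super-stability and no edge of $E_2$ blocks it in the sense of strong stability. Taking $E_2=E$ gives the strongly stable matchings. For $e\in\delta(v)$, let $T_v(e)\subseteq\delta(v)$ be the tie of $v$ that contains $e$.

\begin{thm}[Kunysz \cite{kunysz} for $E_2=E$; Kamiyama \cite{kamiyama}]
For every bipartite instance with incomplete lists and ties, the convex hull of the incidence vectors of the non-uniformly stable matchings is the set $Q$ defined by \eqref{eq:degree}, \eqref{eq:nonneg}, the constraints \eqref{eq:stable} for $e\in E_1$, and
\begin{equation}\label{eq:strong}
x(A_e)+x(B_e)+x(T_v(e))\ge1,\qquad\forall e\in E_2,\ \forall v\in e.
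\end{equation}
\end{thm}

\begin{proof}
A matching satisfies the two constraints \eqref{eq:strong} of $e=(a,b)$ exactly when it meets $A_e\cup B_e$ or meets both $T_a(e)$ and $T_b(e)$. This says that $e$ does not block it in the sense of strong stability. So $Q$ has the right integral points, and it remains to show that an extreme point $x$ of $Q$ is integral.

Define $\alpha$, $\beta$ and $z$ by \eqref{eq:z}. The inequalities \eqref{eq:strong} also hold for $e\in E_1$, because $e\in T_v(e)$. Let $T_1,\dots,T_k$ be the ties of a man $a$, best first, and put $t_i=x(T_1\cup\dots\cup T_i)$ and $t_0=0$. Every $e\in T_i$ has $\alpha_e=t_{i-1}$ and, by \eqref{eq:strong}, $\beta_e\ge1-t_i$. Hence
\begin{equation}\label{eq:tiestep}
z(T_i)\ \ge\ (1-t_i-t_{i-1})(t_i-t_{i-1})\ =\ \varphi(t_i)-\varphi(t_{i-1}).
\end{equation}
The same holds for $-z$ at every woman. As in Lemma \ref{lem:sums}, summing over the two sides gives $0\le z(E)\le0$. So all these inequalities are equalities, and the three identities of that lemma hold.

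As before, $x\pm z$ therefore satisfies \eqref{eq:degree} and \eqref{eq:nonneg}, and by \eqref{eq:factor} it satisfies \eqref{eq:stable} for $e\in E_1$. For $e\in T_i$, the slack of $x\pm z$ in \eqref{eq:strong} with $v=a$ is
\[
(t_i+\beta_e-1)\pm\bigl(\varphi(t_i)-\varphi(\beta_e)\bigr)=\bigl(1\pm(\beta_e-t_i)\bigr)(t_i+\beta_e-1)\ \ge\ 0 .
\]
The constraints with $v\in B$ are symmetric. Thus $x\pm z\in Q$, and so $z=0$. Equality in \eqref{eq:tiestep} now gives $t_i\in\{0,1\}$ for all $i$, and likewise for the women. Hence every tie has weight $0$ or $1$.

Suppose that $F=\{e: 0<x_e<1\}$ is nonempty. The last step in the proof of Theorem \ref{thm:main} shows that $F\cap E_1=\emptyset$. At a vertex incident to $F$, all edges of positive weight lie in a single tie of weight $1$, so at least two of them are in $F$. Hence $F$ contains a cycle, which is even because $G$ is bipartite. Alternately add and subtract $\varepsilon$ along this cycle. This preserves the weight of every tie and of every edge of $E_1$, so the result lies in $Q$ for all small $\varepsilon$ of either sign. This contradicts the extremality of $x$.
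\end{proof}

\end{document}
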